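\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_s}
\newcommand{\PP}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathsf d}
\newcommand{\lp}{\underline p}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Qs}{Q_{\rm safe}}
\newcommand{\Qt}{Q_{\rm tgt}}

\begin{document}

\title[Dimension-Free Abstractions of Hyperfinite Switched Networks]{Dimension-Free Abstractions for Aggregate Reach-Avoid Control of Hyperfinite Switched Networks under Wasserstein Ambiguity}
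\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study strategy synthesis for a network of $m$ switched subsystems with additive noise. At every step, the noise law may be chosen adversarially from a Wasserstein ball around a bounded product law, with the radius measured per subsystem. The subsystems are Lipschitz and saturated, and the reach-avoid specification refers to a fixed number of network averages. No stability or small-gain condition is imposed. For hyperfinite interaction graphs of bounded degree, such as planar graphs and lattices, we construct a robust Markov decision process whose size depends on an accuracy parameter $\eta$, but neither on $m$ nor on the horizon, which may be unbounded. It certifies at radius $\varepsilon$ at least the probability that any strategy can guarantee at radius $\varepsilon+\eta$ for the specification tightened by $\eta$. On planar graphs and lattices, once the graph has been partitioned, unbounded-time synthesis with a further loss of $\eta$ in probability takes $m\poly(1/\eta)+2^{2^{\poly(1/\eta)}}$ operations. Under the exponential time hypothesis, the double exponential cannot be avoided, even on a path with $\varepsilon=\eta$. Without the slack in the radius the problem is PSPACE-hard on paths, and on general cubic graphs it is NP-hard for some fixed $\eta$.
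\end{abstract}

\maketitle

\section{Introduction}

Finite abstractions are a standard way to obtain controllers with formal guarantees for switched stochastic systems \cite{survey}. Gracia, Boskos, Lahijanian, Laurenti and Mazo \cite{source} showed that they remain usable when the noise law is known only up to a Wasserstein ball. Their abstraction is a grid, so its size is exponential in the dimension of the state. For large networks the usual remedy is compositional reasoning, which relies on small-gain or dissipativity conditions. Strongly coupled networks appear to be out of reach, since a chain of nonlinear subsystems can simulate a computer. This paper asks the following question: \emph{can distributional uncertainty itself remove the curse of dimensionality?}

We show that it can, for a broad class of networks. There are $m$ heterogeneous subsystems with Lipschitz, saturated dynamics and independent, bounded nominal noise. They interact along a graph of bounded degree and through a fixed number of network averages, and the reach-avoid specification is stated in terms of these averages. The graph is hyperfinite, meaning that it can be cut into blocks of bounded size with few boundary vertices. Let $V^K_{\varepsilon,\mu}(x)$ be the best probability that can be guaranteed from state $x$ within horizon $K\le\infty$ when the specification is tightened by $\mu$ and an adversary picks each noise law from a Wasserstein ball of radius $\varepsilon$ per subsystem. For each accuracy $\eta$ we construct a robust Markov decision process (robust MDP), \emph{of size bounded independently of $m$ and $K$}, whose value $\lp^K$ satisfies
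\begin{equation}\label{eq:intro}
V^K_{\varepsilon+\eta,\eta}(x)\;\le\;\lp^K(J(x))\;\le\;V^K_{\varepsilon,0}(x).
\end{equation}
Here $J$ maps concrete states to abstract ones, and the second inequality is witnessed by an explicit strategy. The Lipschitz constants may be any fixed numbers, so the network may be unstable or chaotic.

The construction has two steps. We cut the graph into blocks, and we then record only a rounded histogram of the types and states of the blocks. Over many time steps, the errors of such a model can grow until it says nothing about the nominal trajectory. In a single step, however, all of them are small in Wasserstein distance: the cut affects few subsystems, the rounding moves every subsystem a little, and large fluctuations of the histogram are rare. Because the noise is additive, an adversary with a slightly larger radius can create or cancel these errors at each step. They are therefore paid for once, in the radius, whatever the horizon.

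The resulting size is doubly exponential in $\poly(1/\eta)$ on planar graphs and lattices. This is far too large for direct use, so our results classify the complexity of the problem and do not supply a practical tool. We show that a doubly exponential running time is intrinsic. On a path, the controller and the adversary can be made to carry out an interactive proof for a formula whose size is exponential in a power of $1/\eta$.

Under the assumptions above, the contributions are:
\begin{itemize}
\item an abstraction that satisfies \eqref{eq:intro} and whose size is independent of the dimension and the horizon (Theorem~\ref{thm:main}), with an extension to dense couplings and unbounded nominal noise (Corollary~\ref{cor:ext});
\item for partitioned planar graphs and lattices, an unbounded-time synthesis algorithm that loses a further $\eta$ in probability and takes $m\poly(1/\eta)+2^{2^{\poly(1/\eta)}}$ operations (Theorem~\ref{thm:alg});
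\item a doubly exponential lower bound on paths with $\varepsilon=\eta$, under the exponential time hypothesis (Theorem~\ref{thm:lower}); and
\item hardness results for the problem without slack in the radius and for the problem on general cubic graphs (Proposition~\ref{prop:hard}).
\end{itemize}

\subsection{Previous Work}
We take from \cite{source} the ambiguity model, the robust MDP with optimal transport balls, and the dynamic programming method that solves it. That paper proves the soundness of a grid abstraction. Convergence of uncertain MDP abstractions under grid refinement is studied in \cite{GL}. The idea of placing an abstraction between two perturbation levels of one system, as in \eqref{eq:intro}, is known as robust completeness. It was developed by Liu \cite{Liu} and, for stochastic systems, by Meng and Liu \cite{ML}. The abstractions in all these works grow exponentially with the dimension.

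The closest precedent for our histograms is the work of Nilsson and Ozay \cite{NO} on large collections of switched systems under counting constraints. Their subsystems are dynamically independent and incrementally stable, and they are nearly identical within each of finitely many classes. We require none of these properties.

\subsection{Related Work}
Compositional abstractions of stochastic networks are developed in \cite{LSZ,Sah} and surveyed in \cite{survey}. Recent work on multi-agent synthesis uses tensor representations \cite{WDLH} and population models with aggregate reach-avoid constraints \cite{FD}. Histogram limits of MDPs are classical in mean-field control \cite{GGL}. On sparse graphs, locality has been obtained from exponential decay in discounted problems \cite{QWL} and from neighborhoods whose radius is the remaining horizon \cite{SC}. Control on limits of bounded-degree graphs is studied in \cite{graphing}. We use neither discounting nor a bound on the horizon.

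Cutting a graph into small pieces is the basis of the approximation schemes of Lipton and Tarjan \cite{LT} and Baker \cite{Baker}; see \cite{RWZ} for a general theory. Newman and Sohler \cite{NS} summarize a hyperfinite graph by the frequencies of its pieces. These results concern static problems. Our contribution is to show that Wasserstein ambiguity makes such a summary valid, in both directions, for a stochastic game of unbounded duration. Our lower bound adapts the random restriction of multilinear polynomials from the sum-check method \cite{LFKN,BFL}.

\section{Basic Notation}
We write $\mathcal D(X)$ for the Borel probability laws on a metric space $X$ and $\delta_x$ for a Dirac law. Fix $s\ge1$. The Wasserstein distance $\W(p,p')$ is the least value of $(\E\operatorname{dist}(z,z')^s)^{1/s}$ over all couplings $(z,z')$ of $p$ and $p'$. We use the triangle inequality for $\W$ and the gluing lemma, by which two couplings with a common marginal can be realized on one probability space \cite[Chapter 7]{Villani}.

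The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. A tuple $z=(z^1,\dots,z^n)$ of vectors in $\R^d$ is always measured in the normalized norm
\[
\|z\|:=\Big(\frac1n\sum_{i=1}^n|z^i|^s\Big)^{1/s}\;\ge\;\frac1n\sum_{i=1}^n|z^i|.
\]
The map $\sat$ clips every coordinate to $[-1,1]$, and $D:=2\sqrt d$ is the diameter of $[-1,1]^d$.

Nonnegative numbers with an integer sum can each be rounded up or down to an integer without changing the sum, and zeros then stay zero. We fix one rule for doing so and call it \emph{sum-preserving rounding}. After scaling, it also rounds a probability vector to multiples of $1/M$ for any positive integer $M$.

\section{Problem Formulation}
Let $G$ be a graph on $\{1,\dots,m\}$ with degrees at most $\Delta$, and let $N_i$ consist of $i$ and its neighbors. Subsystem $i$ has state $x^i\in\R^d$ and a mode $u^i$ in a finite set $U$. The network evolves according to
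\begin{equation}\label{eq:sys}
x^i_{k+1}=f_i\big(u^i_k,\,x_k^{N_i},\,g(x_k)\big)+v^i_k,
\qquad g(x):=\frac1m\sum_{i=1}^m g_i(x^{N_i})\in\R^r .
\end{equation}
We abbreviate this as $x_{k+1}=F(x_k,u_k)+v_k$. It is a switched system with additive noise in dimension $md$, with $|U|^m$ modes.

\begin{assumption}\label{ass}
Each $f_i$ takes values in $[-\frac12,\frac12]^d$, and each $g_i$ in $[-1,1]^r$. Both are $L$-Lipschitz in each of their vector arguments and depend on each $x^j$ only through $\sat(x^j)$. The nominal noise law is a product $\widehat p=\widehat p_1\otimes\dots\otimes\widehat p_m$ of laws supported on $[-\frac12,\frac12]^d$.
\end{assumption}

The nominal laws need not have densities, so empirical laws and Dirac laws are allowed. We call $s,d,r,|U|,\Delta,L$ the \emph{structural constants}. Unless stated otherwise, all constants, including those in $O(\cdot)$ and $\poly(\cdot)$, depend only on them. The ambiguity set of radius $\varepsilon\ge0$ is
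\[
\PP_\varepsilon:=\{p\in\mathcal D((\R^d)^m):\W(p,\widehat p)\le\varepsilon\},
\]
where $\W$ refers to $\|\cdot\|$. For $s=2$ it is the Euclidean ambiguity set of \cite{source} with radius $\varepsilon\sqrt m$. It contains every product law whose factors are within $\varepsilon$ of the nominal ones.

\begin{dfn}[Strategies and Noise Adversaries]
A \emph{switching strategy} is a Borel map from finite paths of \eqref{eq:sys} to $U^m$. A \emph{noise adversary of radius $\varepsilon$} is a Borel kernel that, given the path up to time $k$ and the modes $u_k$, draws $v_k$ from a law in $\PP_\varepsilon$.
\end{dfn}

The specification consists of closed sets $T\subseteq S\subseteq\R^r$ of target and safe values of $g$. For $\mu\ge0$, let $S_\mu$ be the set of points whose closed $|\cdot|_\infty$-ball of radius $\mu$ lies in $S$, and define $T_\mu$ likewise.

\begin{dfn}[Robust Reach-Avoid Probability]
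Let $K\in\mathbb N_0\cup\{\infty\}$. For a switching strategy $\sigma_x$ and an initial state $x$, let $P^K_{\varepsilon,\mu}(x,\sigma_x)$ be the infimum, over noise adversaries of radius $\varepsilon$, of the probability of the event
\[
\big\{\text{for some finite }k\le K:\ g(x_k)\in T_\mu\text{ and }g(x_{k'})\in S_\mu\text{ for all }k'<k\big\}.
\]
Set $V^K_{\varepsilon,\mu}(x):=\sup_{\sigma_x}P^K_{\varepsilon,\mu}(x,\sigma_x)$.
\end{dfn}

\begin{problem}[Synthesis with Accuracy $\eta$]\label{prob}
Given the network, $S$, $T$, $K$, $\varepsilon\ge0$ and $\eta\in(0,\frac12]$, find a switching strategy $\sigma_x$ and a function $\underline V$ such that, for every $x$,
\begin{equation}\label{eq:prob}
V^K_{\varepsilon+\eta,\eta}(x)-\eta\;\le\;\underline V(x)\;\le\;P^K_{\varepsilon,0}(x,\sigma_x).
\end{equation}
\end{problem}

\begin{rem}
The second inequality in \eqref{eq:prob} is a certificate with no slack. In particular it holds when the noise is i.i.d.\ with a fixed unknown law in $\PP_\varepsilon$, which is the guarantee sought in \cite{source}. The first inequality compares the certificate with all centralized strategies. This comparison is against adaptive adversaries, as in robust MDPs, and we make no claim of optimality against fixed laws.
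\end{rem}

\begin{rem}
Averages express total load, mean disagreement between neighbors, and smoothed versions of the fraction of subsystems in a region. A guarantee for one named subsystem is impossible under $\PP_\varepsilon$ when $\varepsilon>0$ and $m$ is large, because displacing that subsystem by $t$ costs only $t\,m^{-1/s}$.
\end{rem}

\subsection{Overview of the Approach}
Section~\ref{sec:abs} builds the abstraction and shows that it and the network can reproduce each other's transitions at a small extra cost in radius. Section~\ref{sec:syn} turns this one-step statement into a solution of Problem~\ref{prob}. Section~\ref{sec:lower} gives the lower bounds.

\section{Preliminaries}

\subsection{Robust Markov Decision Processes}\label{sec:rmdp}
\begin{dfn}[Wasserstein Robust MDP]
Let $(Q,\dd)$ be a finite metric space, $A$ a finite set of actions, and $\widehat\gamma_{q,a}\in\mathcal D(Q)$ a nominal law for each $(q,a)$. For $\rho\ge0$, the robust MDP $\M_\rho$ has the transition sets
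\[
\Gamma^\rho_{q,a}:=\{\gamma\in\mathcal D(Q):\W(\gamma,\widehat\gamma_{q,a})\le\rho\}.
\]
A strategy maps finite paths to actions. An adversary maps a finite path ending in $q$, together with an action $a$, to an element of $\Gamma^\rho_{q,a}$.
\end{dfn}

Given $\Qt\subseteq\Qs\subseteq Q$, let $\lp^K_\rho(q,\sigma)$ be the worst-case probability under strategy $\sigma$ of reaching $\Qt$ from $q$ within $K$ steps without leaving $\Qs$. Let $\lp^K_\rho(q)$ be its supremum over $\sigma$.

We use the following results of \cite[Section 6.1]{source}. The function $\lp^0_\rho$ is the indicator of $\Qt$. For every $k$, the function $\lp^{k+1}_\rho$ equals $1$ on $\Qt$, equals $0$ outside $\Qs$, and elsewhere satisfies
\begin{equation}\label{eq:dp}
\lp^{k+1}_\rho(q)=\max_{a\in A}\min_{\gamma\in\Gamma^\rho_{q,a}}\sum_{q'}\gamma(q')\lp^k_\rho(q').
\end{equation}
These functions increase to $\lp^\infty_\rho$, which is a fixed point of the recursion. For each $K$, one strategy is optimal from all states. It is read off from \eqref{eq:dp} if $K<\infty$, and it can be taken stationary if $K=\infty$. Since each $\Gamma^\rho_{q,a}$ is a polytope, these are also standard facts about finite turn-based stochastic games \cite{Condon}.

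\subsection{Hyperfinite Graphs}
\begin{dfn}[Hyperfiniteness \cite{Elek,NS}]
A \emph{$(\theta,b)$-partition} of $G$ divides the vertices into blocks of size at most $b$, so that at most $\theta m$ vertices have a neighbor in another block. We call these \emph{boundary vertices}. A class of graphs of bounded degree is \emph{hyperfinite} if for each $\theta>0$ there is a $b$ such that all its members have a $(\theta,b)$-partition.
\end{dfn}

Planar graphs of bounded degree have such partitions with $b=O(\theta^{-2})$, and one can be found in time $O(m\log m)$ \cite{LT}. For subgraphs of a lattice $\mathbb Z^n$, a suitably shifted tiling by cubes gives $b\le\lceil2n/\theta\rceil^n$. When we speak of lattices, $n$ is fixed and counts as a structural constant.

\section{Robust MDP Abstraction}\label{sec:abs}

Fix a resolution $h>0$ such that $1/(2h)$ is an integer. Put $\theta:=h^s$, and fix a $(\theta,b)$-partition of $G$. Let $\kappa$ be the map that clips each coordinate to $[-1,1]$ and rounds it to a nearest multiple of $h$. Its ranges on $\R^d$ and $\R^r$ are finite grids $Z$ and $Y$. It maps $[-\frac12,\frac12]$ into itself.

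\subsection{States and Actions}
We first replace each block $B$ by a finite table. List its vertices in increasing order. For $i\in B$ and $z\in Z^B$, let $z^{N_i}$ be the tuple of states in $N_i$, with those outside $B$ set to zero. Define
\[
\widetilde f_i(u,z,y):=\kappa\big(f_i(u,z^{N_i},y)\big),\qquad
\widetilde g_i(z):=\kappa\big(g_i(z^{N_i})\big)\qquad(u\in U,\ y\in Y).
\]
Let $\widetilde p_i$ be the image of $\widehat p_i$ under $\kappa$, rounded to multiples of $1/\lceil|Z|/\theta\rceil$.

The \emph{type} of $B$ records, for each $i\in B$, the positions of $N_i\cap B$ within $B$ and the tables of $\widetilde f_i$, $\widetilde g_i$ and $\widetilde p_i$. Each table involves at most $\Delta+1$ components of $z$, so a type is described by $\poly(b/h)$ bits. Hence there is an integer $R\le2^{\poly(b/h)}$, independent of $m$, with
\begin{equation}\label{eq:R}
R\ge\max\{\text{number of possible types},\ |Z|^b,\ |U|^b,\ b,\ 1/\theta\}.
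\end{equation}
We assume $m\ge R^5$ until Section~\ref{sec:small}.

Below, $\tau$ ranges over the types that occur. Let $n_\tau$ be the number of blocks of type $\tau$ and $b_\tau$ their size. Put $\pi_\tau:=n_\tau b_\tau/m$, so that $\sum_\tau\pi_\tau=1$. A \emph{profile} is a family $\nu=(\nu_\tau)$ with $\nu_\tau\in\mathcal D(Z^{b_\tau})$. If $n_{\tau,z}(x)$ counts the blocks $B$ of type $\tau$ with $\kappa(x^B)=z$, then the profile of the state $x$ is
\[
H(x)_\tau(z):=n_{\tau,z}(x)/n_\tau .
\]
We compare profiles by the two metrics
\[
\|\nu-\nu'\|_1:=\sum_\tau\pi_\tau\sum_z|\nu_\tau(z)-\nu'_\tau(z)|,\qquad
\dd(\nu,\nu'):=\Big(\sum_\tau\pi_\tau\W(\nu_\tau,\nu'_\tau)^s\Big)^{1/s}.
\]
They satisfy
\begin{equation}\label{eq:metrics}
\dd(\nu,\nu')^s\le D^s\min\{1,\|\nu-\nu'\|_1\},\qquad
\dd(H(x),H(x'))\le\|\kappa(x)-\kappa(x')\|.
\end{equation}
The first bound follows by leaving common mass in place, and the second by coupling each block with itself.

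The state space $Q$ consists of the profiles whose entries are multiples of $1/R^2$, with the metric $\dd$. Sum-preserving rounding sends each profile $\nu$ to some $[\nu]\in Q$ with $\|[\nu]-\nu\|_1\le1/R\le\theta$. We define the abstraction map $J$ and a relation $\approx$ by
\[
J(x):=[H(x)],\qquad x\approx q\iff\|H(x)-q\|_1\le\theta .
\]

An action $a\in A$ specifies, for each $\tau$ and $z\in Z^{b_\tau}$, a law $a_\tau(\cdot\mid z)$ on $U^{b_\tau}$ whose entries are multiples of $1/R^2$. At state $x$ it is implemented by the following mode vector $I(x,a)\in U^m$. For each $(\tau,z)$, apply sum-preserving rounding to the numbers $n_{\tau,z}(x)\,a_\tau(w\mid z)$, $w\in U^{b_\tau}$. Then give the modes $w$ to that many of the blocks counted by $n_{\tau,z}(x)$, taking the blocks in a fixed order.

\subsection{Transition Probability Distributions}
The output of an abstract state is
\begin{equation}\label{eq:y}
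y(q):=\kappa\Big(\sum_\tau\pi_\tau\sum_z q_\tau(z)\,\frac1{b_\tau}\sum_{i}\widetilde g_i(z)\Big)\in Y,
\end{equation}
where $i$ runs over any one block of type $\tau$. For such a block, let $P_\tau(\cdot\mid z,w,y)$ be the law of $(\widetilde f_i(w^i,z,y)+\widetilde v^i)_i$, where the $\widetilde v^i$ are independent with laws $\widetilde p_i$. It is supported on $Z^{b_\tau}$. The mean successor of $q$ under $a$ is the profile
\[
\Phi(q,a)_\tau:=\sum_{z,w}q_\tau(z)\,a_\tau(w\mid z)\,P_\tau(\cdot\mid z,w,y(q)).
\]
We take $\widehat\gamma_{q,a}:=\delta_{[\Phi(q,a)]}$. Thus the nominal abstract dynamics are deterministic, and $\Gamma^\rho_{q,a}$ is given by the single constraint $\sum_{q'}\gamma(q')\,\dd([\Phi(q,a)],q')^s\le\rho^s$.

\subsection{Small Networks}\label{sec:small}
If $m<R^5$, an ordinary grid already has bounded size. In this case we take $Q:=Z^m$ with $\dd(q,q'):=\|q-q'\|$, and $A:=U^m$. We put $J:=\kappa$, $I(x,a):=a$ and $y(q):=g(q)$, and we let $x\approx q$ mean $\kappa(x)=q$. The law $\widehat\gamma_{q,a}$ is that of $\kappa(F(q,a))+\kappa(\widehat v)$, where $\widehat v$ has law $\widehat p$.

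\subsection{Consistency}
In both cases $x\approx J(x)$, the diameter of $Q$ is at most $D$, and
\begin{equation}\label{eq:size}
|Q|,|A|\le\max\{(R^2+1)^{R^3},R^{R^5}\}\le2^{R^6}.
\end{equation}
Moreover $J$, $I$ and $\approx$ depend on $x$ only through $\kappa(x)$.

\begin{prop}[Two-Sided Consistency]\label{prop:cons}
Under Assumption~\ref{ass} there is a constant $C_0\ge1$, independent of $m$, $b$ and $h$, such that the following hold with $\delta:=C_0h$, for all $x\approx q$ and all $\varepsilon,\rho\ge0$.
\begin{enumerate}[(a)]
\item $|g(x)-y(q)|_\infty\le\delta$.
\item If $a\in A$ and the law of $v$ is in $\PP_\varepsilon$, then the law of $J\big(F(x,I(x,a))+v\big)$ is in $\Gamma^{\varepsilon+\delta}_{q,a}$.
\item For each $u\in U^m$ there is an $a\in A$ with the following property. For each $\gamma\in\Gamma^\rho_{q,a}$ there is a random pair $(x',q')$ such that $q'$ has law $\gamma$, $x'\approx q'$ surely, and the law of $x'-F(x,u)$ is in $\PP_{\rho+\delta}$. The action depends only on $(\kappa(x),u)$, and the law of $x'$ only on $(\kappa(x),u,q,\gamma)$.
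\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:cons}. Part (b) is the analogue of the consistency result of \cite{source}. Part (c) is its converse: whatever modes the controller picks, the noise can reproduce every move of the abstract adversary.

\section{Robust Strategy Synthesis}\label{sec:syn}

Given $\eta\in(0,\frac12]$, take the largest admissible $h$ with $C_0h\le\eta/3$. Then $h\ge c_0\eta$ for a constant $c_0>0$, so every $((c_0\eta)^s,b)$-partition can be used in Section~\ref{sec:abs}. Put
\[
\Qs:=\{q:y(q)\in S_{\eta/2}\},\qquad\Qt:=\{q:y(q)\in T_{\eta/2}\}.
\]
A strategy $\sigma$ of the abstraction is refined into a switching strategy $\sigma_x$ as follows. At time $k$, compute $q_k:=J(x_k)$, let $a_k$ be the action that $\sigma$ assigns to the abstract path so far, and apply $u_k:=I(x_k,a_k)$.

\subsection{Correctness and Completeness}
\begin{thm}[Dimension-Free Abstraction]\label{thm:main}
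Let Assumption~\ref{ass} hold, let $\varepsilon\ge0$ and $\eta\in(0,\frac12]$, and suppose that $G$ has a $((c_0\eta)^s,b)$-partition. Then the abstraction has at most $2^{2^{\poly(b/\eta)}}$ states and actions. For every $\rho\in[\varepsilon+\frac\eta3,\varepsilon+\frac{2\eta}3]$, every $K\in\mathbb N_0\cup\{\infty\}$, every state $x$ and every strategy $\sigma$ of $\M_\rho$,
\begin{align}
\lp^K_\rho(J(x),\sigma)&\le P^K_{\varepsilon,0}(x,\sigma_x),\label{eq:sound}\\
V^K_{\varepsilon+\eta,\eta}(x)&\le\lp^K_\rho(J(x)).\label{eq:complete}
\end{align}
In particular, an optimal strategy of $\M_\rho$ and $\underline V:=\lp^K_\rho\circ J$ solve Problem~\ref{prob}, even without the term $-\eta$ in \eqref{eq:prob}. On a hyperfinite class, the size of $\M_\rho$ is bounded independently of $m$ and $K$.
\end{thm}

\begin{proof}
The size bound follows from \eqref{eq:R} and \eqref{eq:size}. We use Proposition~\ref{prop:cons} with $\delta\le\eta/3$.

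For \eqref{eq:sound}, fix a noise adversary of radius $\varepsilon$ and apply $\sigma_x$. By part (b), the law of $q_{k+1}$ given the concrete history lies in $\Gamma^\rho_{q_k,a_k}$. This set is closed and convex, so it also contains the law of $q_{k+1}$ given only the abstract history. The abstract path therefore has the law generated by $\sigma$ and some adversary of $\M_\rho$. By part (a), $q_k\in\Qs$ implies $g(x_k)\in S$, and $q_k\in\Qt$ implies $g(x_k)\in T$. Hence the concrete path succeeds whenever the abstract one does.

For \eqref{eq:complete}, define
\[
\psi_j(x):=\min\{\lp^j_\rho(q):x\approx q\},
\]
and read $K-k$ as $\infty$ when $K=\infty$. We construct one noise adversary that works against all switching strategies. Suppose that at time $k<K$ the state is $x$, with $g(x)\in S_\eta$, and the modes are $u$. Let $q\approx x$ attain $\psi_{K-k}(x)$. By part (a), $q\in\Qs$. Let $a$ be the action given by part (c). There is a $\gamma\in\Gamma^\rho_{q,a}$ with
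\[
\sum_{q'}\gamma(q')\lp_\rho^{K-k-1}(q')\le\lp_\rho^{K-k}(q).
\]
This is trivial if $q\in\Qt$, and otherwise follows from \eqref{eq:dp}. The adversary takes $(x',q')$ from part (c) and plays the law of $x'-F(x,u)$, which is in $\PP_{\varepsilon+\eta}$. Since $x'\approx q'$,
\[
\E\,\psi_{K-k-1}(x')\le\E\,\lp_\rho^{K-k-1}(q')\le\psi_{K-k}(x).
\]
In all other situations it plays $\widehat p$. The choices of $q$, $a$ and $\gamma$ can be made as functions of $(k,\kappa(x),u)$, so this adversary is Borel.

Stop the process when $g(x_k)$ enters $T_\eta$ or leaves $S_\eta$. Under any switching strategy, the stopped process $\psi_{K-k}(x_k)$ is a supermartingale with values in $[0,1]$. If $g(x_k)\in T_\eta$, then by part (a) every $q\approx x_k$ is in $\Qt$, so the process equals $1$. The probability of success is thus at most $\psi_K(x_0)\le\lp^K_\rho(J(x_0))$.
\end{proof}

\begin{rem}
The proof never compares a trajectory with a nominal trajectory over more than one step. This is why no contraction is needed and why no factor $L^K$ appears. The case $\varepsilon=0$ is included: for a network with known noise law, the method matches every strategy that tolerates a perturbation of size $\eta$ in the noise and in the specification.
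\end{rem}

\subsection{Computation}
We count arithmetic operations, comparisons and powers. We also charge one operation for evaluating $f_i$ or $g_i$, for the $\widehat p_i$-probability of a box, and for a membership test in $S_{\eta/2}$ or $T_{\eta/2}$.

\begin{thm}[Linear-Time Synthesis]\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:main}, with the partition given, Problem~\ref{prob} for $K=\infty$ can be solved with
\[
m\poly(b/\eta)+2^{2^{\poly(b/\eta)}}
\]
operations. For $K<\infty$, the second term is multiplied by $K+1$. Afterwards, one step of the strategy or one evaluation of $\underline V$ takes $m\poly(b/\eta)$ operations. For planar graphs of bounded degree and for lattices, one can take $b=\poly(1/\eta)$.
\end{thm}

The proof is in Appendix~\ref{app:syn}.

\subsection{Dense Couplings and Unbounded Noise}
Any modeling error that is uniformly small in $\|\cdot\|$ or in $\W$ can be absorbed in the radius as well.

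\begin{cor}\label{cor:ext}
Let $G$ belong to a hyperfinite class, and relax Assumption~\ref{ass} in two ways.
\begin{enumerate}[(i)]
\item Each $f_i$ has a further $L$-Lipschitz argument in $\R^d$, which receives $\frac1m\sum_jw_{ij}\sat(x^j)$ for arbitrary weights $w_{ij}\in[-1,1]$.
\item The laws $\widehat p_i$ may have unbounded support, but their moments of order $s+1$ are at most a constant $M$.
\end{enumerate}
Then for each $\eta\in(0,\frac12]$ there is an abstraction that satisfies \eqref{eq:sound} and \eqref{eq:complete}. Its size is bounded in terms of $\eta$, $M$, the class and the structural constants only.
\end{cor}

The proof is in Appendix~\ref{app:syn}. We do not claim the doubly exponential bound in this generality.

\section{Lower Bounds}\label{sec:lower}

In this section $s\ge1$ is arbitrary but fixed, $K=\infty$, there are two modes per subsystem, and the nominal noise is zero. All networks satisfy Assumption~\ref{ass} with fixed structural constants. Their maps come from a fixed finite list of piecewise polynomial functions, the initial state $x_0$ is rational, and $S$ and $T$ are unions of at most two rational boxes. Hardness refers to ordinary Turing machines. We use the exponential time hypothesis (ETH) \cite{IP}, which implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

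\begin{thm}[The Double Exponential Is Necessary]\label{thm:lower}
There are constants $C,c>0$ with the following properties. For networks on a path with $d=2$ and $r=4$, and for an accuracy $\eta\ge(\log m)^{-C}$ given as part of the input, it is NP-hard to distinguish
\[
V^\infty_{2\eta,\eta}(x_0)\ge\tfrac9{10}\qquad\text{from}\qquad V^\infty_{\eta,0}(x_0)\le\tfrac1{10}.
\]
Consequently, under ETH, no algorithm computes $\underline V(x_0)$ for Problem~\ref{prob} on paths with $\varepsilon=\eta$ in time $2^{2^{\eta^{-c}}}\poly(m)$. This holds even if the $f_i$ do not depend on $g$.
\end{thm}

Theorems~\ref{thm:alg} and~\ref{thm:lower} determine the worst-case dependence on $\eta$ up to the degree of the polynomial in the top exponent.

The proof, in Appendix~\ref{app:lower}, divides the path into short segments, one for each clause of a formula. The controller selects a literal in every segment. The difficulty is to check that the selections agree, because the segments do not interact and the specification sees only four averages. We let the adversary issue random challenges. With each challenge, every segment converts its claim about one variable into a claim about the multilinear extension of the assignment. In the end all claims concern the same point, and averages suffice to test whether they are equal.

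The last result concerns the two other features of Theorem~\ref{thm:main}, the slack in the radius and the restriction on the graph.

\begin{prop}\label{prop:hard}\leavevmode
\begin{enumerate}[(a)]
\item For each fixed rational $\varepsilon\in[0,\frac14]$, it is PSPACE-hard on paths to distinguish $V^\infty_{\varepsilon,1/8}(x_0)=1$ from $V^\infty_{\varepsilon,0}(x_0)=0$.
\item For some fixed $\eta>0$, it is NP-hard on cubic graphs to distinguish $V^\infty_{2\eta,\eta}(x_0)\ge\frac9{10}$ from $V^\infty_{\eta,0}(x_0)=0$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:hard}. By part (a), constant slack in the specification and in the probability leaves the problem intractable. It is the slack in the Wasserstein radius that makes linear time possible.

\section{Conclusion}
For saturated Lipschitz networks on hyperfinite graphs with aggregate reach-avoid specifications, a small slack in the Wasserstein radius and in the specification gives a sound and complete abstraction whose size depends neither on the dimension nor on the horizon. The coupling may be strong. On planar graphs and lattices, the worst-case cost is doubly exponential in a power of $1/\eta$, and under ETH this cannot be improved. Our hard instances use a nonconvex safe set and a radius that shrinks with $\eta$. We do not know whether convex specifications, or a fixed positive radius, allow a singly exponential algorithm.

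\appendix

\section{Proof of Proposition~\ref{prop:cons}}\label{app:cons}

We treat $m\ge R^5$ first, and begin with part (a), which the other parts use.

\begin{proof}[Proof of part (a) for $m\ge R^5$]
Let $B(i)$ be the block of vertex $i$. If $i$ is not a boundary vertex, Assumption~\ref{ass} gives $|g_i(x^{N_i})-\widetilde g_i(\kappa(x^{B(i)}))|_\infty=O(h)$. For the at most $\theta m$ boundary vertices, this difference is at most $2$. Since $\theta\le h$, the average of the $\widetilde g_i(\kappa(x^{B(i)}))$ is within $O(h)$ of $g(x)$. That average is the expression inside $\kappa$ in \eqref{eq:y}, with $H(x)$ in place of $q$. Replacing $H(x)$ by $q$ changes it by at most $\|H(x)-q\|_1\le\theta$, and applying $\kappa$ changes it by at most $h$.
\end{proof}

Let $n_{\tau,z,w}(x,u)$ count the blocks $B$ of type $\tau$ with $\kappa(x^B)=z$ and $u^B=w$. We say that $u$ \emph{follows} $a$ at $x$ if
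\begin{equation}\label{eq:follow}
\sum_\tau\frac{b_\tau}m\sum_{z,w}\big|n_{\tau,z,w}(x,u)-n_{\tau,z}(x)\,a_\tau(w\mid z)\big|\le\theta .
\end{equation}
The vector $I(x,a)$ follows $a$. Indeed, there are at most $R^3$ differences, each at most $1$, so the sum is at most $R^4/m\le1/R\le\theta$. Conversely, every $u$ follows some action. Let $a_\tau(\cdot\mid z)$ be the frequencies $n_{\tau,z,w}/n_{\tau,z}$ rounded to multiples of $1/R^2$, with a fixed choice when $n_{\tau,z}=0$. The sum is then at most $\sum_{\tau,z}(b_\tau n_{\tau,z}/m)\cdot R/R^2=1/R$.

\begin{lemma}[Nominal Step]\label{lem:step}
Let $x\approx q$, and let $u$ follow $a$ at $x$. There is a random pair $(\widehat v,\widetilde x)$, where $\widehat v$ has law $\widehat p$ and $\widetilde x\in Z^m$, such that
\[
\E\|F(x,u)+\widehat v-\widetilde x\|^s=O(h^s),\qquad
\E\,\dd\big(H(\widetilde x),[\Phi(q,a)]\big)^s\le4D^sh^s .
\]
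The law of $\widetilde x$ depends only on $(\kappa(x),u,q)$.
\end{lemma}

\begin{proof}
The law of $\kappa(\widehat v^i)$ is within $\ell_1$-distance $\theta$ of $\widetilde p_i$. We can therefore couple $\widehat v^i$ with a variable $\widetilde v^i$ of law $\widetilde p_i$ so that $\kappa(\widehat v^i)\ne\widetilde v^i$ has probability at most $\theta=h^s$. This gives $\E|\widehat v^i-\widetilde v^i|^s=O(h^s)$. Take these pairs independent over $i$, and set
\[
\widetilde x^i:=\widetilde f_i\big(u^i,\kappa(x^{B(i)}),y(q)\big)+\widetilde v^i .
\]
By Assumption~\ref{ass} and part (a), the first summand is within $O(h)$ of $F(x,u)^i$ unless $i$ is a boundary vertex. For boundary vertices, which form a fraction at most $h^s$, it is within $D$. This proves the first bound.

Let $\bar\nu:=\E H(\widetilde x)$. Then
\[
\bar\nu_\tau=\frac1{n_\tau}\sum_{z,w}n_{\tau,z,w}(x,u)\,P_\tau(\cdot\mid z,w,y(q)).
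\]
By \eqref{eq:follow} and $\|H(x)-q\|_1\le\theta$, we have $\|\bar\nu-\Phi(q,a)\|_1\le2\theta$. The blocks of $\widetilde x$ are independent, so $H(\widetilde x)_\tau(z)$ has variance at most $\bar\nu_\tau(z)/n_\tau$. Two applications of the Cauchy--Schwarz inequality give
\[
\E\|H(\widetilde x)-\bar\nu\|_1\le\sum_\tau\pi_\tau\sqrt{\frac R{n_\tau}}
\le\sqrt{R\sum_\tau\frac{b_\tau}m}\le\sqrt{\frac{R^3}m}\le\theta .
\]
Rounding $\Phi(q,a)$ adds at most $\theta$. Hence $\E\|H(\widetilde x)-[\Phi(q,a)]\|_1\le4\theta$, and the second bound follows from \eqref{eq:metrics}.
\end{proof}

\begin{lemma}[Realizing a Transport Plan]\label{lem:lift}
For each $\widetilde x\in Z^m$ and $q'\in Q$ there is an $x'\in Z^m$ with $x'\approx q'$ and $\|x'-\widetilde x\|\le\dd(H(\widetilde x),q')+Dh$.
\end{lemma}

\begin{proof}
For each $\tau$, let $\lambda_\tau$ be an optimal coupling of $H(\widetilde x)_\tau$ and $q'_\tau$. For fixed $z$, the numbers $n_\tau\lambda_\tau(z,z')$ sum over $z'$ to the integer $n_{\tau,z}(\widetilde x)$. Apply sum-preserving rounding to them, and move that many blocks of type $\tau$ from $z$ to $z'$. Call the result $x'$. At most $R^3$ numbers were rounded, each by at most $1$, and a block has weight at most $b/m$. The total weighted rounding error is thus at most $R^4/m\le\theta$. It follows that $\|H(x')-q'\|_1\le\theta$ and $\|x'-\widetilde x\|^s\le\dd(H(\widetilde x),q')^s+D^s\theta$.
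\end{proof}

\begin{proof}[Proof of parts (b) and (c) for $m\ge R^5$]
Write $\widehat q:=[\Phi(q,a)]$ for the action $a$ in question.

For (b), let $u:=I(x,a)$ and take $(\widehat v,\widetilde x)$ from Lemma~\ref{lem:step}. Glue this pair to an optimal coupling $(v,\widehat v)$, and put $x':=F(x,u)+v$. The map $\sat$ is nonexpansive and fixes $\widetilde x$, so
\begin{equation}\label{eq:clip}
\|\kappa(x')-\widetilde x\|\le\|x'-\widetilde x\|+Dh
\le\|v-\widehat v\|+\|F(x,u)+\widehat v-\widetilde x\|+Dh .
\end{equation}
By the triangle inequality and \eqref{eq:metrics},
\[
\dd(J(x'),\widehat q)\le Dh+\|\kappa(x')-\widetilde x\|+\dd(H(\widetilde x),\widehat q).
\]
Minkowski's inequality and Lemma~\ref{lem:step} now give $(\E\,\dd(J(x'),\widehat q)^s)^{1/s}\le\varepsilon+O(h)$.

For (c), let $a$ be the action constructed above that $u$ follows, and take $(\widehat v,\widetilde x)$ from Lemma~\ref{lem:step}. Draw $q'$ from $\gamma$ independently of this pair. Let $x'$ be given by Lemma~\ref{lem:lift}, with a fixed choice for each $(\widetilde x,q')$, and put $v:=x'-F(x,u)$. Then $x'\approx q'$ and
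\[
\|v-\widehat v\|\le\dd(\widehat q,q')+\dd(H(\widetilde x),\widehat q)+Dh+\|F(x,u)+\widehat v-\widetilde x\| .
\]
By Minkowski's inequality, $(\E\|v-\widehat v\|^s)^{1/s}\le\rho+O(h)$. The stated dependence of $a$ and of the law of $x'$ is clear from the construction.
\end{proof}

\begin{proof}[Proof for $m<R^5$]
Here $q=\kappa(x)$, and (a) follows from the Lipschitz condition. For $a\in U^m$, put $\widetilde x:=\kappa(F(q,a))+\kappa(\widehat v)$. It has law $\widehat\gamma_{q,a}$, and $\|F(x,a)+\widehat v-\widetilde x\|=O(h)$ surely. Part (b) follows from \eqref{eq:clip} with $u=a$. For (c), take $a:=u$, glue $(\widehat v,\widetilde x)$ to an optimal coupling $(\widetilde x,q')$ of $\widehat\gamma_{q,a}$ and $\gamma$, and let $x':=q'$. Then $\|x'-F(x,u)-\widehat v\|\le\|q'-\widetilde x\|+O(h)$, which gives the claim.

None of the constants hidden in $O(h)$ in this appendix depends on $m$, $b$ or $h$. Taking $C_0$ larger than all of them completes the proof.
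\end{proof}

\section{Proofs of Section~\ref{sec:syn}}\label{app:syn}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $N:=2^{R^6}$. Computing the tables of all blocks and grouping equal types in a trie takes $m\poly(b/\eta)$ operations. The rest of the abstraction is computed with $\poly(N)$ operations. For $m\ge R^5$ it depends only on the types and their weights $\pi_\tau$, and each value of $\dd$ requires at most $R$ transportation problems with at most $R$ sources and sinks.

By linear programming duality, as in \cite[Section 6.3]{source}, the inner minimum in \eqref{eq:dp} equals
\[
\max_{t\ge0}\Big\{\sum_{q'}\widehat\gamma_{q,a}(q')\min_{q''}\big(\lp^k_\rho(q'')+t\,\dd(q',q'')^s\big)-t\rho^s\Big\}.
\]
The maximum is attained at $0$ or at one of at most $|Q|^3$ breakpoints. One iteration of \eqref{eq:dp} therefore takes $\poly(N)$ operations. Put $\rho:=\varepsilon+\eta/3$. For $K<\infty$, we run $K$ iterations and apply Theorem~\ref{thm:main}.

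Now let $K=\infty$. The sets $\{\lp^k_\rho>0\}$ increase with $k$. Each determines the next, because the minimum in \eqref{eq:dp} is attained. Hence they are constant from $k=|Q|$ on, and $|Q|$ iterations identify $\{\lp^\infty_\rho>0\}$.

Suppose first that this set is all of $Q$. Then $\Qs=Q$, and the optimal $|Q|$-step strategy reaches $\Qt$ with a probability bounded away from zero, from every state and against every adversary. Repeating it forever succeeds almost surely. By \eqref{eq:sound}, we can return it with $\underline V\equiv1$.

Otherwise some $q_\bot$ has $\lp^\infty_\rho(q_\bot)=0$. Put $\rho':=\rho+\eta/3$ and $\lambda:=(\eta/(3D))^s$. Then $\lp^\infty_{\rho'}(q_\bot)=0$ as well. If $\gamma\in\Gamma^\rho_{q,a}$, then $(1-\lambda)\gamma+\lambda\delta_{q_\bot}\in\Gamma^{\rho'}_{q,a}$, since $Q$ has diameter at most $D$. Thus, for $q\in\Qs\setminus\Qt$,
\[
\lp^\infty_{\rho'}(q)\le(1-\lambda)\max_a\min_{\gamma\in\Gamma^\rho_{q,a}}\sum_{q'}\gamma(q')\lp^\infty_{\rho'}(q').
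\]
Induction on $n$ gives $\lp^\infty_{\rho'}\le\lp^n_\rho+(1-\lambda)^n$. Take $n:=\lceil\lambda^{-1}\ln(1/\eta)\rceil$, and return $\underline V:=\lp^n_\rho\circ J$ with the optimal $n$-step strategy, continued arbitrarily. The first inequality in \eqref{eq:prob} follows from \eqref{eq:complete} at radius $\rho'$, and the second from \eqref{eq:sound}.

Online, one quantizes $x$, forms and rounds its histogram, looks up the stored action, and distributes the modes. For $m\ge R^5$, the histogram and the action have at most $R^3\le m^{3/5}$ entries, so this takes $m\poly(b/\eta)$ operations. For smaller $m$, only the quantization and the lookup are needed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
The proof of \eqref{eq:sound} and \eqref{eq:complete} uses only the conclusions of Proposition~\ref{prop:cons} with $\delta\le\eta/3$. Suppose that they hold for a system with dynamics $F'$ and nominal law $\widehat p'$, and that $\sup\|F-F'\|+\W(\widehat p,\widehat p')\le\delta'$. Translating a law by $F(x,u)-F'(x,u)$ moves it by at most the norm of that vector. The conclusions therefore hold for $(F,\widehat p)$ with $\delta+\delta'$ in place of $\delta$. It suffices to find such a system with $\delta'\le\eta/6$ to which the proposition applies, with structural constants independent of $m$.

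Write the singular value decomposition of the matrix $(w_{ij}/m)$ as $\frac1m\sum_l\lambda_l\phi_l\psi_l^\top$, where the entries of each $\phi_l$ and $\psi_l$ have mean square one. Then $\sum_l\lambda_l^2\le1$. The singular vector equations give $|\lambda_l\phi_{l,i}|\le1$ and $|\lambda_l\psi_{l,j}|\le1$. Fix $\beta\in(0,1)$ and keep the at most $\beta^{-2}$ terms with $\lambda_l>\beta$. For each of them, append to $g$ the average
\[
y_l(x):=\frac1m\sum_j\beta\psi_{l,j}\sat(x^j),
\]
whose summands lie in $[-1,1]^d$. Leave these outputs unconstrained in $S$ and $T$. Define $F'$ by feeding $\beta^{-1}\sum_l\lambda_l\phi_{l,i}y_l(x)$ to the extra argument of $f_i$. The errors $e^i$ in this argument satisfy $\frac1m\sum_i|e^i|^2\le\beta^2d$, and $f_i$ changes by at most $\min\{D,L|e^i|\}$. Hence $\sup\|F-F'\|\to0$ as $\beta\to0$, uniformly in $m$.

Let $\widehat p'$ be obtained by clipping every noise coordinate to $[-\Lambda,\Lambda]$, with $\Lambda\ge1$. Then $\W(\widehat p,\widehat p')^s\le M/\Lambda$. Choose $\beta$ and $\Lambda$ so that $\delta'\le\eta/6$. After the states are divided by $2\Lambda$, the system $(F',\widehat p')$ satisfies Assumption~\ref{ass}, with constants that depend on $\beta$ and $\Lambda$ but not on $m$. Apply Proposition~\ref{prop:cons} to it with $C_0h\le\eta/(12\Lambda)$, which hyperfiniteness permits, and multiply the metric $\dd$ by $2\Lambda$.
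\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Simulating Cellular Automata}\label{app:ca}
Write $x^i=(x^{i,1},x^{i,2})$ and $U=\{0,1\}$, and call the vertices of the path \emph{cells}. Identify the symbols of a finite alphabet $\Sigma$ with rational points of $[-\frac12,\frac12]$ at mutual distance at least $3\zeta$, for a rational $\zeta\in(0,\frac13]$. Choose nonnegative, continuous, piecewise linear functions $\chi_\alpha$, $\alpha\in\Sigma$, that sum to one, satisfy $\chi_\alpha=\chi_\alpha\circ\sat$, and have $\chi_\alpha=1$ on $[\alpha-\zeta,\alpha+\zeta]$. For a property $E$ of symbols, let $\chi_E$ be the sum of the $\chi_\alpha$ over the symbols with that property.

Given local rules $\varphi_i:U\times\Sigma^3\to\Sigma$, define the first component of $f_i$ to be
\[
\sum_{\alpha,\alpha',\alpha''}\chi_\alpha(x^{i-1,1})\,\chi_{\alpha'}(x^{i,1})\,\chi_{\alpha''}(x^{i+1,1})\;\varphi_i(u^i,\alpha,\alpha',\alpha''),
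\]
where a missing neighbor is read as a fixed symbol. This takes values in $[-\frac12,\frac12]$ and has a Lipschitz constant that depends only on $\Sigma$.

Cell $i$ \emph{holds} $\alpha$ if $|x^{i,1}-\alpha|\le\zeta$, and it suffers a \emph{fault} in a step if $|v^{i,1}|>\zeta$. Suppose that the mode and the symbols held by some of the three cells already determine the value of the rule. Then, unless it suffers a fault, cell $i$ next holds this value, whatever the states of the other cells. A one-tape Turing machine is such a cellular automaton, with the control state stored in the cell under the head.

\subsection{The Network}
By H\aa stad's theorem \cite{Hastad}, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a tenth of the clauses. Take such a formula with $n$ clauses. By repeating all clauses, we may assume that $n$ is large. Name the variables by strings in $\{0,1\}^t$, where $t:=\lceil\log_2(3n)\rceil$. A literal is a pair $(\alpha,z)$ asserting that variable $\alpha$ has value $z\in\{0,1\}$. Let $\mathbb F$ be the field with $2^\ell$ elements, where $\ell:=\lceil\log_2(20t)\rceil$, and represent its elements by $\ell$ bits.

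The path consists of $n$ segments of $b$ cells, one for each clause, so $m=nb$. Every segment runs the same Turing machine. Its initial tape contains the clause, the parameters, and an irreducible polynomial defining $\mathbb F$. The end cells of a segment are marked, and their rules ignore the adjacent segment. The first cell is the \emph{port}. Its symbol carries a flag \emph{armed} and a display, which is blank or shows $0$, $1$ or \emph{done}. Other cells are never armed and show nothing. The machine can read the mode of the port as an input bit.

A \emph{draw} is the following procedure. The port, previously unarmed, is armed at $t$ or more consecutive times. At the last of them the machine reads a bit. At the next time the port is unarmed and shows this bit, for one step. The program of a segment is:
\begin{enumerate}[1.]
\item Read two bits and use them to select a literal $(\alpha,z)$ of the clause.
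\item For $j=1,\dots,t$: read a \emph{slope} $\beta\in\mathbb F$, then obtain $\omega\in\mathbb F$ by $\ell$ draws, and update
\begin{equation}\label{eq:update}
z\leftarrow z+(\omega-\alpha_j)\beta .
\end{equation}
\item With the port unarmed, show the $\ell$ bits of $z$, each for one step. Then show \emph{done} forever.
\end{enumerate}
The display is blank at all other times.

We make the times of all reads, armings and displays depend only on $t$. To do so, let the head sweep the whole segment, simulate one step per sweep, and count sweeps on a second track, so that all computations between input and output operations are padded to a fixed length. The segment length $b$ and the time $K_0$ at which \emph{done} first appears are polynomial in $t$. The alphabet does not depend on the formula.

The second coordinates start at zero. The second component of $f_i$ is
\[
\chi_{\rm armed}(x^{i,1})\cdot\max\{-\tfrac12,\min\{\tfrac12,2x^{i,2}\}\}.
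\]
Thus an armed port doubles its second coordinate until it saturates, and every other cell resets it. The local output is
\[
g_i:=\big(\chi_{\text{shows }0}(x^{i,1}),\ \chi_{\text{shows }1}(x^{i,1}),\ \sat(x^{i,2}),\ \chi_{\rm done}(x^{i,1})\big).
\]
It is convenient to use the rescaled outputs $(Y_0,Y_1,Y_2,Y_3):=b\,g=\frac1n\sum_ig_i$. Put
\[
\lambda:=\frac1{100(t+1)\ell},\qquad \eta:=\frac{\lambda\zeta}{40K_0^2b^2}.
\]
Since $1/\eta$ is polynomial in $t$ and $t$ is large, $2^t\eta\ge1$. In the rescaled coordinates, the specification is
\begin{align*}
S&:=\{Y_0\le\lambda,\ Y_2\ge-\tfrac14\}\cup\{Y_1\le\lambda,\ Y_2\le\tfrac14\},\\
T&:=S\cap\{Y_3\ge\tfrac12\}.
\end{align*}
Safety requires the bits shown to be almost unanimous, and to agree with the sign of $Y_2$ when $|Y_2|>\frac14$. The instance is computable in polynomial time, and $\eta\ge(\log m)^{-C}$ for a constant $C$.

\subsection{Satisfiable Formulas}
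Let $\phi:\mathbb F^t\to\mathbb F$ be the multilinear polynomial that agrees on $\{0,1\}^t$ with a satisfying assignment. The controller acts as follows.
\begin{itemize}
\item In step 1 it selects a true literal in every segment.
\item In a draw it computes the value that $Y_2$ would take at the next time without noise. It gives every port the bit $1$ if this prediction is nonnegative, and the bit $0$ otherwise. The prediction does not depend on the modes. Let $\omega_j$ be the element formed by the bits of round $j$.
\item In round $j$, it gives a segment with variable $\alpha$ the slope
\[
\phi(\omega_{<j},1,\alpha_{>j})-\phi(\omega_{<j},0,\alpha_{>j}).
\]
\end{itemize}
Call a segment \emph{intact} if it suffers no fault before time $K_0$. By multilinearity and \eqref{eq:update}, an intact segment has $z=\phi(\omega_{\le j},\alpha_{>j})$ after round $j$. All intact segments therefore end with the same value $\phi(\omega_1,\dots,\omega_t)$.

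Consider any noise adversary of radius $2\eta$. The nominal noise is zero, so $\E\|v_k\|\le2\eta$. By Markov's inequality, with probability at least $\frac9{10}$ we have $\|v_k\|\le20K_0\eta$ for all $k<K_0$. We work on this event.

The number of faults is at most $20K_0^2\eta m/\zeta$. The segments that are not intact thus contain at most $20K_0^2\eta mb/\zeta=\lambda n/2$ cells. These cells contribute at most $\lambda/2$ in absolute value to each rescaled output and to the prediction. Also, $Y_2$ differs from its prediction by at most $b\|v_k\|\le\lambda/2$. Finally, the margin $\eta$ for $g$ is a margin $b\eta\le\lambda/2$ in the rescaled coordinates. There are three kinds of times up to $K_0$.
\begin{itemize}
\item If intact segments show no bit, then $Y_0,Y_1\le\lambda/2$. So $g\in S_\eta$ whatever the value of $Y_2$.
\item If they show the bit $1$ in a draw, then $Y_0\le\lambda/2$ and $Y_2\ge-\lambda/2$. So $g\in S_\eta$. The bit $0$ is symmetric.
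\item If they show a bit in step 3, they all show the same one, so $\min\{Y_0,Y_1\}\le\lambda/2$. They were unarmed at the previous time, so $|Y_2|\le\lambda$. Again $g\in S_\eta$.
\end{itemize}
At time $K_0$ no intact segment shows a bit and $Y_3\ge1-\lambda/2$, so $g\in T_\eta$. Hence $V^\infty_{2\eta,\eta}(x_0)\ge\frac9{10}$.

\subsection{Formulas Far from Satisfiable}
Consider the following noise adversary. In the transition into the first armed time of each draw, it tosses a fresh fair coin. It adds $+\eta$ to the second coordinate of every port if the coin shows $1$, and $-\eta$ if it shows $0$. It adds no other noise, so it has radius $\eta$ and causes no faults. Let $\omega_j\in\mathbb F$ be formed by its coins in round $j$. Fix any switching strategy.

Two segments \emph{conflict} if in step 1 they select the same variable with different values. Take a maximal family of disjoint conflicting pairs. The literals selected by the remaining segments are mutually consistent, so their clauses can be satisfied simultaneously. The family therefore covers at least $n/10$ segments and has at least $n/20$ pairs. It is determined before any coin is tossed.

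Define the \emph{ideal value} of a segment by running \eqref{eq:update} with the slopes it actually receives, but with the adversary's elements $\omega_j$. Suppose that the ideal values of a pair differ by $e\ne0$ before round $j$. After the round, they differ by
\[
e+(\omega_j-\alpha_j)(\beta-\beta'),
\]
where $\beta$ and $\beta'$ are the two slopes. This vanishes for at most one value of $\omega_j$. The slopes are read before the coins of the round are tossed, so $\omega_j$ is uniform given $e$, $\beta$ and $\beta'$. Each pair thus ends with equal ideal values with probability at most $t/|\mathbb F|\le\frac1{20}$. By Markov's inequality, the probability that at least half of the pairs do so is at most $\frac1{10}$.

Now suppose that the specification is met. Since $Y_3=0$ before time $K_0$, the output is safe at all times before $K_0$. When the bit of a draw is shown, $Y_2=\frac12$ if the coin was $1$ and $Y_2=-\frac12$ if it was $0$, because $2^t\eta\ge1$. Safety then implies that at most $\lambda n$ segments received a bit different from the coin. At each of the $\ell$ displays of step 3, safety implies that all but at most $\lambda n$ segments show the same bit.

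Hence, with at most $(t+1)\ell\lambda n=n/100$ exceptions, the segments end with their ideal values, and these are all equal. The exceptions meet at most a fifth of the pairs, so at least half of the pairs end with equal ideal values. This shows that $V^\infty_{\eta,0}(x_0)\le\frac1{10}$.

\subsection{The Running Time Bound}
With $\varepsilon=\eta$, a solution of Problem~\ref{prob} has $\underline V(x_0)\ge\frac9{10}-\eta>\frac1{10}$ in the first case and $\underline V(x_0)\le\frac1{10}$ in the second. Starting from a 3-SAT instance with $n_0$ variables, the two reductions give $m=n_0^{O(1)}$ and $1/\eta\le(\log_2 n_0)^{C'}$ for a constant $C'$. With $c:=1/(2C')$, an algorithm as in the theorem would decide 3-SAT in time $2^{2^{\sqrt{\log_2 n_0}}}n_0^{O(1)}=2^{o(n_0)}$. This contradicts ETH. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\begin{proof}[Proof of part (a)]
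Fix a deterministic one-tape machine that stays within its input cells, starts on the rightmost one, and decides a PSPACE-complete language. Such a machine exists by padding \cite[Chapter 4]{AB}. For an input of length $m$, we use the simulation of Section~\ref{app:ca} with two extra symbols, \emph{reset} and \emph{accept}. Each cell applies the first of the following rules that fits.
\begin{enumerate}[1.]
\item Cell $1$ becomes \emph{reset} if its mode is $1$. Any other cell does so if its left neighbor holds \emph{reset}.
\item A cell holding \emph{reset} takes its symbol in the initial configuration.
\item A cell becomes \emph{accept} if it holds the accepting state, or if it or a neighbor holds \emph{accept}.
\item The cell follows the machine, treating \emph{reset} as a cell without the head.
\end{enumerate}
Let $g=(y_1,y_2)$ with $g_i:=(\chi_{\rm accept}(x^{i,1}),\sat(x^{i,2}))$. Let the second component of $f_i$ be $\varepsilon+\min\{\max\{y_2,0\},\frac14\}$. Take $S:=\R^2$ and $T:=\{y_1\ge\frac12\}\cup\{y_2\ge\frac18\}$. The state $x_0$ encodes the initial configuration and has zero second coordinates.

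Suppose that the machine rejects. The adversary plays $v^i=(0,-\varepsilon)$ at every cell and every step. This keeps $y_2=0$ and causes no faults. Whatever the modes, the rules preserve the following two properties.
\begin{itemize}
\item Each cell to the left of the rightmost \emph{reset} holds \emph{reset} or its initial symbol.
\item The cells to its right, or all cells if there is no \emph{reset}, either hold only tape symbols without the head, or agree with a configuration of the true run whose head is among them.
\end{itemize}
So \emph{accept} never appears, and $V^\infty_{\varepsilon,0}(x_0)=0$.

Suppose that the machine accepts, and consider any noise adversary of radius $\varepsilon$. Put $c_1:=\sqrt{4+\zeta^2}-2>0$. At each cell,
\[
|v^i|\ge\min\{|v^{i,2}|,2\}+c_1\mathbf 1\{|v^{i,1}|>\zeta\}.
\]
The noise lowers $\sat(x^{i,2})$ by at most $\min\{|v^{i,2}|,2\}$, and the conditional expectation of $\frac1m\sum_i|v^i|$ is at most $\varepsilon$. As long as $y_2<\frac14$, the next value $y_2'$ therefore satisfies
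\[
\E[y_2'\mid\text{past}]\ge y_2+\frac{c_1}m\,\mathbb P(\text{some fault occurs in this step}\mid\text{past}).
\]
Since $|y_2|\le1$, the expected number of steps with a fault before $y_2$ reaches $\frac14$ is finite. Almost surely, either $y_2$ reaches $\frac14$, in which case $g\in T_{1/8}$, or the faults eventually stop.

The controller forever repeats the following period. It gives cell $1$ the mode $1$ for $m$ steps, and then the mode $0$ for as long as is needed for the rest of this paragraph. In a period without faults, the first phase makes every cell hold \emph{reset}, whatever its earlier state. In the second phase the initial configuration is restored, the machine accepts, and \emph{accept} spreads to all cells. Then $y_1=1$. Hence $V^\infty_{\varepsilon,1/8}(x_0)=1$.
\end{proof}

\begin{proof}[Proof of part (b)]
There are rational constants $0<\alpha_0<\alpha_1\le1$ such that it is NP-hard to distinguish cubic graphs with a cut containing a fraction at least $\alpha_1$ of the edges from those in which every cut contains a fraction at most $\alpha_0$ \cite{BK}. On such a graph, take $d=r=1$, $U=\{-\frac12,\frac12\}$, $f_i:=u^i$, $x_0:=0$, and
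\[
g_i:=\frac13\sum_{j\in N_i\setminus\{i\}}\min\{1,|\sat(x^i)-\sat(x^j)|\}.
\]
Let $S:=\R$, $T:=[\frac{\alpha_0+\alpha_1}2,\infty)$ and $\eta:=(\alpha_1-\alpha_0)/82$.

Without noise, $g(x_{k+1})$ is the fraction of edges cut by $u_k$. In the second case the target is thus never reached under zero noise, and $V^\infty_{\eta,0}(x_0)=0$. In the first case, playing the best cut gives $g(x_1)\ge\alpha_1-2\|v_0\|$. At radius $2\eta$, we have $\|v_0\|\le20\eta$ with probability at least $\frac9{10}$, and then $g(x_1)\in T_\eta$.
\end{proof}

\end{document}
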